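# Simultaneous Stabilization over Quaternions: Any Three Plants, and Generically Four but Not Five SISO Plants

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many generic single-input single-output (SISO) quaternionic plants one linear time-invariant quaternionic controller can stabilize: exactly four. Any three minimal plants with the same input and output dimensions have a common controller. So do any four SISO plants that are not concircular, where concircular means that their values at each real point lie on one circle or line. In both cases the closed-loop poles can be confined to any left half-plane or any disc centered on the real axis. The SISO results are sharp. Some concircular quadruples, and a nonempty open set of quintuples of any given positive orders, admit no common stabilizing controller of any order.**

## I. INTRODUCTION

Linear systems over the quaternions $\mathbb H$ have long been known to admit a state-space theory [4]. Sebek recently supplied its basic design tools: observers and observable companion forms [1], state feedback [2], and polynomial equations [3]. These results recover over $\mathbb H$ what is possible over $\mathbb R$ and $\mathbb C$. They raise the question of whether a quaternionic loop can achieve something that a commutative one cannot.

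In this paper, we answer that question for *simultaneous stabilization*, in which one controller must stabilize several plants. Over $\mathbb R$, two SISO plants have a common controller only under a parity interlacing condition [6], [7]. For three plants there are further, function-theoretic obstructions [8], and no criterion consisting of finitely many rational operations and sign tests exists [9]. The Belgian chocolate problem [10] is a well-known instance. Over $\mathbb H$ we prove the following.

1. Any three minimal plants with the same input and output dimensions have a common stabilizing controller (Theorems 1 and 2).
2. So do any four SISO plants that are not concircular (Theorem 1).
3. Four concircular SISO plants can fail to have one, and five SISO plants fail on a nonempty open set (Theorem 3).

The controller order is unrestricted throughout. From the application viewpoint, item 1 says that a quaternionic system with three operating modes can always be stabilized in each mode without identifying which one is active. This does not follow from results for generic real multivariable plants [11]. The real models of quaternionic plants are not generic, and the controller must also be quaternionic.

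The closest mathematical work concerns values omitted by entire slice regular functions. Bisi and Winkelmann [12] showed that any three values can be omitted. Ren and Zhao [13] showed that a nonconstant function cannot omit four affinely independent values. We use the squared-distance functions of [12], and the square-root identity and square/nonsquare alternative of [13]. Those papers treat constant targets on the whole plane; see [14] for related normal-family questions. Stabilization concerns moving targets on a disc. The targets may collide to any order, and the negative result needs estimates that are uniform in the controller. Other borrowed ideas are credited where they are used.

To our knowledge, Theorems 1–3 are new.

## II. LINEAR ALGEBRA OVER QUATERNIONS

*Norm and complex adjoint:* We allow quaternions whose four coordinates lie in a commutative real algebra, such as $\mathbb C$ or a ring of functions. Conjugation $a\mapsto\bar a$ changes only the signs of $\mathbf i,\mathbf j,\mathbf k$. The scalar $N(a)=a\bar a$ is multiplicative, and $\operatorname{Re}a=(a+\bar a)/2$. Under $\mathbb C\otimes\mathbb H\cong\mathbb C^{2\times2}$, the norm $N$ becomes the determinant, and a quaternionic matrix $A$ becomes its complex adjoint $\chi(A)$. The eigenvalues of $\chi(A)$ represent the right-eigenvalue classes of $A$ [5].

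*Lorentz form:* On $\mathbb R^6=\mathbb R\oplus\mathbb R\oplus\mathbb H$ put
$$\langle(\xi,\eta,\zeta),(\xi',\eta',\zeta')\rangle=\xi\eta'+\eta\xi'-2\operatorname{Re}(\zeta\bar\zeta').$$
This form has signature $(1,5)$ and determinant $-16$. We extend it bilinearly, and call $X$ *null* if $\langle X,X\rangle=0$. In orthonormal coordinates, a nonzero real null vector with $\xi,\eta\ge0$ is $|X|(1,\omega)$, where $|X|>0$ and $\omega$ lies on the unit sphere $S^4$. For two such vectors,
$$\langle X,X'\rangle=\tfrac12|X||X'|\,|\omega-\omega'|^2.\tag{1}$$
If $\omega\ne\omega'$, then $X+X'$ has positive square, so the form is negative definite on its orthogonal complement.

*Lifts:* To a column $x=(x_1,x_2)^{\mathsf T}$ and a row $v=(a,b)$ we attach the null vectors
$$X(x)=(N(x_1),N(x_2),x_1\bar x_2),\qquad V(v)=(N(b),N(a),-\bar ab).$$
Expanding the norm gives
$$N(vx)=\langle X(x),V(v)\rangle.\tag{2}$$
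As $c$ ranges over $\mathbb H$, the vectors $X(1,c)$ span $\mathbb R^6$, and so do the vectors $V(1,c)$.

## III. QUATERNIONIC FEEDBACK LOOPS

*Model:* A *plant* is a minimal (controllable and observable) system $(A,B,C,D)$ over $\mathbb H$. A *controller* is any finite-dimensional system $(A_c,B_c,C_c,D_c)$ over $\mathbb H$, connected in negative feedback. Let $\Omega\subset\mathbb C$ be an open half-plane $\operatorname{Re}s<\sigma$ or an open disc centered on $\mathbb R$. The controller *$\Omega$-stabilizes* the plant if $I+DD_c$ is invertible and the complex adjoint of the closed-loop matrix has all its eigenvalues in $\Omega$. When $\Omega$ is not mentioned, it is $\operatorname{Re}s<0$.

*Fractions:* Put a SISO plant of order $n$ in the observable companion form of [1], with companion polynomial $a$. Then
$$[\,1\ \ s\ \cdots\ s^{n-1}\,](sI-A_o)=a(s)\,e_n^{\mathsf T}.$$
Hence $\det(sI-\chi(A))=N(a)$, and the transfer function is $p=a^{-1}b$ with $\deg b\le n$. By minimality, $a$ and $b$ are left coprime, so $af_1+bf_2=1$ is solvable in $\mathbb H[s]$. Dually, controllable SISO controllers correspond to fractions $f_2f_1^{-1}$ with $f_1$ monic and $\deg f_2\le\deg f_1$ [2].

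*Disc coordinate:* Choose a real Möbius map $z=z(s)$ taking the complement of $\Omega$, including $s=\infty$, onto the closed unit disc $\overline{\mathbb D}$. Let $s_0\in\Omega$ be its pole. The *plant row*
$$v=(a,b)/(s-s_0)^n$$
is a polynomial in $z$. Call a row over $\mathbb H[z]$ *regular* if its lift $V(v)$ vanishes nowhere on $\overline{\mathbb D}$. Plant rows are regular: use (2) and coprimeness at finite $s$, and monicity at $s=\infty$.

Let $\mathcal O$ be the ring of functions that are holomorphic near $\overline{\mathbb D}$ and real on the real axis. Its units are the functions with no zero on $\overline{\mathbb D}$.

**Lemma 1** (*Null-vector criterion*). Let $v_1,\dots,v_k$ be rows over $\mathbb H[z]$ with lifts $V_i$. The following are equivalent.

(a) For some $x\in(\mathcal O\otimes\mathbb H)^2$, all $N(v_ix)$ are units.

(b) For some null $X\in\mathcal O^6$, all $\langle X,V_i\rangle$ are units.

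For plant rows, both are equivalent to the existence of a common $\Omega$-stabilizing controller.

*Proof.* *Equivalence of (a) and (b).* By (2), (a) implies (b). Conversely, given $X=(\xi,\eta,\zeta)$, put $H=\begin{bmatrix}\xi&\zeta\\ \bar\zeta&\eta\end{bmatrix}$. Then $vHv^*=\langle X,V(v)\rangle$. Since $X$ is null, $H=\lambda hh^*$ for a column $h$ of $H$ and a meromorphic scalar $\lambda$. Thus $x=Hv_1^*$ satisfies
$$N(v_ix)=\lambda^2N(v_ih)N(v_1h)=\langle X,V_i\rangle\langle X,V_1\rangle.$$

*Controllers.* Uncontrollable controller modes may be discarded, so consider $c=f_2f_1^{-1}$ with $f_1$ monic of degree $\ell$. Apply the return-difference formula to the complex adjoints. The closed-loop characteristic polynomial is a constant multiple of
$$N(a)N(1+pc)N(f_1)=N(af_1+bf_2),$$
in which the coefficient of $s^{2(n+\ell)}$ is $N(1+DD_c)$. So $c$ is a common $\Omega$-stabilizer exactly when $x=(f_1,f_2)^{\mathsf T}/(s-s_0)^\ell$ satisfies (a).

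Every solution of (a) yields one of this form. Indeed, (a) survives small uniform perturbations. Truncate the Taylor series of $x$, perturb it so that $x_1\ne0$ at the real point $z(\infty)$, and multiply on the right by the inverse of that value. ∎

**Definition 1** (*Concircular plants*). Four rows, or the corresponding SISO plants, are *concircular* if their lifts are linearly dependent over $\mathbb R(z)$.

*Remark 1.* A plant's lift is proportional to $(N(p),1,-p)$. So concircularity means that, for every real $s$ other than a pole, the four points $p_i(s)\in\mathbb R^4$ lie on a circle or a line. For fixed orders, this is a proper algebraic condition on the coefficients. Four real plants are always concircular.

## IV. THREE AND FOUR PLANTS

Prescribing the four units $\langle X,V_i\rangle$ leaves two coordinates of $X$ free. The null condition then becomes a norm equation on a double cover of the disc, which can be solved.

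**Theorem 1** (*Common controller for three or four SISO plants*). Let $v_1,\dots,v_k$ be regular rows. Suppose that $k\le3$, or that $k=4$ and the rows are not concircular. Then the conditions of Lemma 1 hold. In particular, for every $\Omega$ as in Section III, any three SISO plants, and any four that are not concircular, have a common $\Omega$-stabilizing controller.

*Proof.* *Reduction to four independent lifts.* Let $k\le3$. If two lifts are proportional, their ratio is a unit by regularity, and one can be dropped. At most three pairwise nonproportional lifts are independent: for three, the Gram determinant is $2\langle V_1,V_2\rangle\langle V_1,V_3\rangle\langle V_2,V_3\rangle$, which is nonzero by (1). Adding suitable constant rows $(1,c)$, we may assume that $V_1,\dots,V_4$ are independent.

*The norm equation.* Let $G=(\langle V_i,V_j\rangle)$. At all but finitely many real points, the span of the $V_i$ has signature $(1,3)$. Hence $\det G\not\equiv0$. The orthogonal complement over $\mathbb R(z)$ has an orthogonal basis $Y_1,Y_2\in\mathbb R[z]^6$, and the polynomials $\Delta_j=-\langle Y_j,Y_j\rangle$ are nonzero and nonnegative on $\mathbb R$. For $u=(u_1,\dots,u_4)^{\mathsf T}$, put
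$$Z(u)=\sum_i(G^{-1}u)_iV_i,\qquad Q(u)=u^{\mathsf T}G^{-1}u.$$
The vector
$$X=Z(u)+\alpha Y_1+\beta Y_2\tag{3}$$
satisfies $\langle X,V_i\rangle=u_i$. It is null exactly when
$$\Delta_1\alpha^2+\Delta_2\beta^2=Q(u).\tag{4}$$
We need units $u_i$ and a solution of (4) for which (3) has no poles on $\overline{\mathbb D}$.

*A local solution.* Let $S_0$ be the set of zeros of $\Delta_1\Delta_2\det G$ in $\overline{\mathbb D}$. Choose $c\in\mathbb H$ so that $X^0=X(1,c)$ has two properties:

- each $u_i^0=\langle X^0,V_i\rangle$ is nonzero on $[-1,1]\cup S_0$;
- $\langle X^0,Y_1\rangle\not\equiv0$.

Almost every $c$ works. Writing $v_i=(a_i,b_i)$, the real points exclude only the curves $c=-b_i(z)^{-1}a_i(z)$ in $\mathbb R^4$. Each remaining condition excludes a proper algebraic set, because the vectors $X(1,c)$ span $\mathbb R^6$ and the rows are regular.

Write $X^0=Z(u^0)+\alpha_0Y_1+\beta_0Y_2$. By (4), the rational function $Q(u^0)$ is nonzero and nonnegative on $\mathbb R$. Let $S$ consist of $S_0$ and the zeros of $Q(u^0)$ in $[-1,1]$.

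Put $w=\sqrt{-\Delta_2/\Delta_1}$ and $\xi_0=\alpha_0+\beta_0w$. Fix a positive integer $\nu$ exceeding the pole orders of $G^{-1}$, $\xi_0$ and $\xi_0/w$ over $S$, measured in $z$. Write $f\approx g$ at a point over $z_0$ if $f/g=1+O(|z-z_0|^\nu)$.

*Choice of the units.* Let $K=[-1,1]\cup S$, and let $\gamma$ be the monic real polynomial with simple zeros at $S$. Take $\mu\ge\nu$ so large that $\gamma^{\mu-\nu}G^{-1}/Q(u^0)$ has no poles on $K$.

Near $K$, each $u_i^0$ has a conjugation-symmetric holomorphic logarithm. By Hermite interpolation, write it as $\pi_i+\gamma^\mu g_i$, with $\pi_i\in\mathbb R[z]$ and $g_i$ holomorphic near $K$. Since $\mathbb C\setminus K$ is connected, Runge's theorem gives $\tilde g_i\in\mathbb R[z]$ with $e_i=\tilde g_i-g_i$ as small as we like on $K$. Define the units
$$u_i=\exp(\pi_i+\gamma^\mu\tilde g_i).$$
Then
$$\frac{Q(u)}{Q(u^0)}-1=\sum_{i,j}\frac{(G^{-1})_{ij}u_i^0u_j^0}{Q(u^0)}\left(e^{\gamma^\mu(e_i+e_j)}-1\right).$$
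For small enough $e_i$, it follows that
$$u_i\approx u_i^0\ \text{ and }\ Q(u)\approx Q(u^0)\ \text{ on }S,\qquad Q(u)>0\ \text{ on }[-1,1]\setminus S.\tag{5}$$

*The double cover.* Take an open disc $U\supset\overline{\mathbb D}$, centered at $0$, containing no further zeros or poles of $Q(u)$ or $\Delta_1\Delta_2\det G$. Let $\Sigma\to U$ be the two-sheeted Riemann surface of $w$, which may be disconnected. It carries the commuting involutions
$$\sigma(z,w)=(z,-w),\qquad \tau(z,w)=(\bar z,\bar w).$$
Write $\varphi^\sigma=\varphi\circ\sigma$ and $\varphi^\tau=\overline{\varphi\circ\tau}$, and call $\varphi$ *real* if $\varphi^\tau=\varphi$. Because $\Delta_2/\Delta_1\ge0$ on $\mathbb R$, the cover is unramified over real points, and $\tau=\sigma$ on those fibers. Thus $\tau$ has no fixed point.

This gives the following interpolation property. *Given nonzero meromorphic germs on a finite $\tau$-invariant set, compatible with $\tau$, some real meromorphic function is $\approx$ to these germs and has no other zeros or poles.*

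To see this, select one point of each $\tau$-pair. On a noncompact Riemann surface every divisor is principal, and holomorphic functions interpolate arbitrary finite jets [15, §26]. Take a function with the required orders at the selected points and no other zeros or poles. Multiply it by an exponential to obtain $\varphi$ that matches the germs at the selected points and matches $1$ at their partners. Then $\varphi\varphi^\tau$ is the required function.

*Solution of (4).* By (5), the zeros of $Q(u)$ outside $S$ form finitely many nonreal conjugate pairs. Over each pair choose one $\tau$-pair of points. Let $\xi_1$ be real, with $\xi_1\approx\xi_0$ over $S$, with zeros of the same orders as $Q(u)$ at the chosen points, and with no other zeros or poles. Then
$$E=\Delta_1\xi_1\xi_1^\sigma/Q(u)$$
is holomorphic and zero-free on $U$. It is positive on the real axis, where $\xi_1\xi_1^\sigma=|\xi_1|^2$, and $E\approx1$ on $S$. So $\sqrt E\in\mathcal O$, and $\sqrt E\approx\pm1$ at each point of $S$, with equal signs at conjugate points.

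To correct the signs, take a real $\eta$ with $\eta\approx w$ over the points where the sign is negative, $\eta\approx1$ over the rest of $S$, and no other zeros or poles. Then $\eta/\eta^\sigma$ has no zeros or poles, and $\eta/\eta^\sigma\approx\sqrt E$ over $S$. Hence
$$\xi=\frac{\xi_1\eta}{\eta^\sigma\sqrt E}$$
is real, is holomorphic away from $S$, and satisfies $\Delta_1\xi\xi^\sigma=Q(u)$. Moreover, $\xi\approx\xi_0$ over $S$.

The functions $\alpha=(\xi+\xi^\sigma)/2$ and $\beta=(\xi-\xi^\sigma)/(2w)$ descend to $U$, are real on the real axis, and solve (4).

*Absence of poles.* The vector (3) is holomorphic outside $S$. At points of $S$,
$$X-X^0=Z(u-u^0)+(\alpha-\alpha_0)Y_1+(\beta-\beta_0)Y_2$$
is bounded, by the choice of $\nu$. Thus $X\in\mathcal O^6$ satisfies Lemma 1(b). ∎

**Corollary 1** (*Stable and bistable controllers*). Any two SISO plants have a common stabilizing controller that is itself stable. Any SISO plant has a stable stabilizing controller with a proper stable inverse.

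*Proof.* Add the row $(1,0)$, or the rows $(1,0)$ and $(0,1)$. In the proof of Lemma 1, the first makes $N(f_1)$ Hurwitz, and the second makes $N(f_2)$ Hurwitz of full degree. ∎

*Example 1.* The Belgian chocolate plant $(s^2-1)/(s^2-2\delta s+1)$ has no real bistable stabilizer when $\delta<1$ is close to $1$ [10]. By Corollary 1, it has a quaternionic one for every $\delta\in(0,1)$.

*Example 2.* For real $\varepsilon\neq0$, let
$$p_1=\frac{\varepsilon}{s-1},\qquad p_2=1+\frac{\varepsilon}{s-2}.\tag{6}$$
The triple $p_1,p_2,2$ has a common controller for every $\varepsilon$. So does the quadruple $p_1,p_2,\mathbf i,\mathbf j$, whose values at a general real $s$ are affinely independent.

## V. MULTIVARIABLE PLANTS

The classical squaring-down argument (cf. [16]) removes the SISO assumption for three plants.

**Theorem 2** (*Any three plants*). For every $\Omega$ as in Section III, any three minimal quaternionic plants with $m$ inputs and $p$ outputs have a common $\Omega$-stabilizing controller.

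*Proof.* *Making the plants cyclic.* Let $(A,B,C)$ be the complex adjoint of one plant. By the Hautus tests, for each $\lambda\in\mathbb C$ the space
$$Z_\lambda=\{(Cx,u):(\lambda I-A)x=Bu\}\subset\mathbb C^{2p+2m}$$
has dimension $2m$. The $\lambda$-eigenspace of $A+BKC$ is isomorphic to the intersection of $Z_\lambda$ with the graph of $K$. The $2p$-planes meeting $Z_\lambda$ in dimension at least two have codimension four in the Grassmannian. Since $\lambda$ is a single parameter, $A+BKC$ is cyclic for all complex $K$ outside a proper algebraic set.

Static output feedback $F$ produces $K=-(I+FD)^{-1}F$, which is a birational substitution. Complex adjoints of quaternionic matrices are a real form of the complex matrix space, hence Zariski dense. So one quaternionic $F$ makes all three loops well posed, with cyclic complex adjoints. Minimality is preserved.

*Squaring down.* Each eigenvalue now has one-dimensional left and right eigenspaces. By the Hautus tests, generic $g\in\mathbb H^m$ and $h\in\mathbb H^{1\times p}$, placed at the input and output, turn all three systems into minimal SISO plants. Theorem 1 gives a common $\Omega$-stabilizer $c$ for these. Then $F+gch$ $\Omega$-stabilizes the original plants. ∎

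## VI. FIVE PLANTS AND CONCIRCULAR QUADRUPLES

From now on, $\Omega$ is the open left half-plane and $z=(s-1)/(s+1)$.

**Theorem 3** (*Sharpness*). Let $c_1,\dots,c_k\in\mathbb H$ be distinct, and assume one of the following:

(i) $k=5$, and the $c_i$ do not lie on a 2-sphere or a 2-plane;

(ii) $k=4$, and the $c_i$ are real.

Fix orders $n_i\ge0$ with $n_1,n_2\ge1$, and put
$$a_1^\circ=(s-1)(s+1)^{n_1-1},\quad a_2^\circ=(s-2)(s+1)^{n_2-1},\quad a_i^\circ=(s+1)^{n_i}\ \ (i\ge3).$$
There is $\varepsilon_0>0$ with the following property. Let $a_i^{-1}b_i$ be SISO plants of orders $n_i$, real in case (ii), such that the coefficients of $(a_i,b_i)$ are within $\varepsilon_0$ of those of $(a_i^\circ,a_i^\circ c_i)$. Then these plants have no common stabilizing quaternionic controller of any order.

Coprime pairs are open and dense, so case (i) gives a nonempty open set of quintuples.

The proof occupies the rest of this section. From a sequence of supposed controllers we build a differential field in which exponentially small errors vanish. In case (i), a function that is negative on a real interval then turns out to be a square.

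### A. Setup

Suppose that a sequence of tuples converges to the stated limit and that each tuple has a common controller. We suppress the sequence index. Limits and asymptotic inequalities are understood along a fixed free ultrafilter. The letters $c,C$ denote positive constants independent of the index.

The lifts $V_i$ are polynomials of bounded degree, and
$$V_i\to\gamma_i^2V(1,c_i),\qquad g_{ij}:=\langle V_i,V_j\rangle\to\gamma_i^2\gamma_j^2N(c_i-c_j),\tag{7}$$
where $\gamma_1=z$, $\gamma_2=(3z-1)/2$, and $\gamma_i=1$ for $i\ge3$. With $x$ from Lemma 1, put
$$X=X(x)/N(v_kx),\qquad u_i=\langle X,V_i\rangle=e^{h_i}.$$
Here $h_i\in\mathcal O$ and $h_k=0$.

On the interval $I=[-\frac14,-\frac18]$, formula (1) reads
$$u_i=\tfrac12|X||V_i|\,|\omega-\omega_i|^2,\tag{8}$$
with $c\le|V_i|\le C$ and $|\omega_i-\omega_j|\ge c$ for $i\neq j$. At $z=0$ we have $V_1\to0$, while $u_3+u_4\ge c|X|$. Thus $u_1(0)/(u_3(0)+u_4(0))\to0$, and so
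$$\max_i|h_i(0)|\to\infty.\tag{9}$$

In case (i), let $G=(g_{ij})$ and $y=4\det(V_1,\dots,V_5,X)$. Computing the Gram determinant of these six vectors gives
$$y^2=q:=u^{\mathsf T}\operatorname{adj}(G)\,u.\tag{10}$$
For a nonempty index set $J$ with $|J|\le3$, let $q_J$ be obtained from $q$ by setting $u_j=0$ for $j\notin J$. Then
$$q_J\le-c\max_{j\in J}u_j^2\quad\text{on }I.\tag{11}$$
Indeed, hypothesis (i) says that the vectors $V(1,c_i)$ are independent. So on $I$ the matrix $G$ and its limit have signature $(1,4)$ and positive determinant. The number $q_J/\det G$ is the Lorentz square of a nonzero vector orthogonal to two of the $V_j$, and is therefore negative. Compactness makes the bound uniform.

### B. Growth

Let $M(r)=\max_i\max_{|z|\le r}|h_i|$. By (9), $M(r)\to\infty$ along the sequence.

**Lemma 2** (*Separation of scales*). There are numbers $M\to\infty$ and a constant $\theta_0\in(0,1)$ with $M(\frac12)\le M^{\theta_0}$. For each $\vartheta\in(\theta_0,1)$ there is a radius $r_\vartheta\in(\frac12,\frac45)$ with $M(r_\vartheta)=M^\vartheta$. With $L=\log M$, these radii satisfy
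$$r_{\vartheta'}-r_\vartheta\ge c(\vartheta'-\vartheta)/L\qquad(\vartheta<\vartheta').$$

*Proof.* *Choice of $M$.* Starting from $\frac34$, iterate $r\mapsto r+1/\log M(r)$ until a step fails to more than double $\log M(r)$. This happens before $\frac45$; otherwise the steps would sum to $o(1)$ while $M(r)$ became unbounded. We obtain $R\in[\frac34,\frac45]$ such that $M:=M(R)$ satisfies $M(R+1/L)\le M^2$.

Since $\log M(r)$ is convex in $\log r$, its slope below $R$ is at most $CL^2$. All the claims follow once $\theta_0$ is found.

*Propagation of smallness.* We use the following form of the two-constants theorem [17]. Suppose that $|f|\le B$ on $|z|\le r$, and $|f|\le\delta\le B$ on a subset of $I$ of length at least $e>0$. Then
$$|f|\le B^{1-\kappa}\delta^\kappa\quad\text{on }|z|\le r',\tag{12}$$
where $\frac14<r'<r$ and $\kappa>0$ depends only on $r,r',e$. The bound is uniform because a linear set of length $e$ has capacity at least $e/4$.

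*Existence of $\theta_0$.* For some $i$, the point $\omega_i$ is nearest to $\omega$ on a set $E\subset I$ of length at least $|I|/5$. By (8), on $E$ we have $|h_j-h_l|\le C$ and $h_i-h_j\le C$ for all $j,l\ne i$. By (12),
$$|h_j-h_l|\le CM^{1-\kappa}\quad\text{on }|z|\le\tfrac23.\tag{13}$$

Suppose that no $\theta_0$ exists, so that $M(\frac12)=M^{1-o(1)}$. Choose $j\in\{1,2\}\setminus\{i\}$ and $l\in\{3,4\}\setminus\{i\}$. By (13) and $h_k=0$, the maximum of $|h_i-h_j|$ on $|z|\le\frac12$ is $M^{1-o(1)}$. By (12), this function cannot be bounded by $M^{1-\kappa/2}$ on half of $E$. Hence $h_i-h_j\le-M^{1-\kappa/2}$ on at least half of $E$.

On that set, (8) bounds $|\omega-\omega_i|$ by $C\exp(-\frac12M^{1-\kappa/2})$. By (1), the same bound holds there for the modulus of
$$F=g_{ij}u_l/u_j-g_{il}.$$
By (13), $|F|\le\exp(CM^{1-\kappa})$ on $|z|\le\frac23$. So (12) gives $F\to0$ uniformly on $|z|\le\frac12$.

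However, by (7) and Hurwitz's theorem, $g_{ij}$ has zeros tending to the zero of $\gamma_j$. At these points $F=-g_{il}$, which has a nonzero limit. This is a contradiction. ∎

### C. A differential field

Let $\mathcal R$ be the ring of sequences generated over $\mathbb Z$ by the entries of the $V_i$, the functions $h_i'$ and $u_i^{\pm1}$, the function $y$ in case (i), and all their derivatives. It is countable, and its elements are real on the real axis. By Lemma 2, (10) and Cauchy's estimates, each $f\in\mathcal R$ satisfies
$$\log|f|\le M^{\vartheta'}\quad\text{on }|z|\le r_\vartheta,\quad\text{whenever }\vartheta<\vartheta'.\tag{14}$$
On the same discs, each derivative of $h_i$ is bounded by $M$. Write $[\varphi]_r$ for the mean of $\varphi$ over $|z|=r$.

**Lemma 3** (*Dichotomy*). There is $\theta\in(\theta_0,1)$ such that each $f\in\mathcal R$ satisfies exactly one of the following:

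(N) $|f|\le\exp(-M^\vartheta)$ on $|z|\le r_\vartheta$, for some $\vartheta>\theta$;

(V) $[\log|f|]_{r_\theta}\ge-M^\vartheta$, for some $\vartheta<\theta$.

In case (V), let $\vartheta>\theta$. Then every interval of length $M^{-2}$ in $[0,r_\theta+M^{-2}]$ contains an $r$ such that
$$|f|\ge\exp(-M^\vartheta)\quad\text{on }|z|=r.\tag{15}$$

*Proof.* *Choice of $\theta$.* Let $\nu(f)$ be the infimum of those $\vartheta$ for which $[\log|f|]_{r_\vartheta}\ge-M^\vartheta$, with $\nu(f)=1$ if there are none. Choose $\theta$ different from the countably many numbers $\nu(f)$. The means increase with the radius, so $\nu(f)<\theta$ implies (V).

If $\nu(f)>\theta$, take $\theta<\vartheta_1<\dots<\vartheta_4<\nu(f)$. On the circle of radius $r_{\vartheta_2}$, the function $\log|f|$ is at most $M^{\vartheta_3}$ and has mean below $-M^{\vartheta_4}$. Harnack's inequality gives
$$\log|f|\le M^{\vartheta_3}-cM^{\vartheta_4}/L\quad\text{on }|z|\le r_{\vartheta_1},$$
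which implies (N). The two cases clearly exclude each other.

*Minimum modulus.* Assume (V), and take $\theta<\vartheta_1<\vartheta_2<\vartheta_3<\vartheta$. By (14) and Jensen's formula between $r_{\vartheta_1}$ and $r_{\vartheta_2}$, the function $f$ has at most $CLM^{\vartheta_3}$ zeros $a$ in $|z|\le r_{\vartheta_1}$. For $|z|=r\le r_\theta+M^{-2}$, the Poisson–Jensen formula in that disc gives
$$\log|f(z)|\ge-CLM^{\vartheta_3}+\sum_a\log\frac{\big|r-|a|\big|}{2}.$$
The average of the right side over an $r$-interval of length $M^{-2}$ is at least $-CL^2M^{\vartheta_3}$. This proves (15). ∎

The elements of type (N) form an ideal $\mathfrak n$ by (14). It is closed under differentiation by Cauchy's estimates, and it is prime because (V) is preserved by products. Thus
$$\mathbb K=\operatorname{Frac}(\mathcal R/\mathfrak n)$$
is a differential field of characteristic zero.

*Small functions:* Put $T=\max_i\big[|\log|u_i||\big]_{r_\theta}$. The Schwarz integral formula gives $M^\vartheta\le CLT$ for $\theta_0<\vartheta<\theta$. Therefore $L$, $|h_i(0)|$, and every $M^\vartheta$ with $\vartheta<\theta$ are $o(T)$.

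Call $r$ a *working radius* if $r_\theta\le r\le r_*:=r_\theta+M^{-2}$. For $m\in\mathbb Z^{k-1}$, write $u^m=\prod_{i<k}u_i^{m_i}$. The mean of $|\log|u^m||$ is the same, up to $o(1)$, for all working radii, because $|h_i'|\le M$. Also $[\log|u^m|]_r=o(T)$, by the mean value property. Define
$$\Lambda=\{m:\big[|\log|u^m||\big]_{r_\theta}=o(T)\}.$$
This is a proper saturated subgroup of $\mathbb Z^{k-1}$. Choose a basis of a complementary subgroup, and let $t_1,\dots,t_\rho$ be the corresponding monomials in the $u_i$. Here $\rho\ge1$.

Let $\mathcal S\subset\mathcal R$ be the differential subring generated by the entries of the $V_i$, the $h_i'$, and the $u^m$ with $m\in\Lambda$. On working circles, using (V) for the second estimate,
$$[\log^+|a|]_r=o(T)\ \ (a\in\mathcal S),\qquad\big[|\log|a||\big]_r=o(T)\ \ (a\in\mathcal S\setminus\mathfrak n).\tag{16}$$
Let $\mathbb F\subset\mathbb K$ be the field generated by the image of $\mathcal S$. Give the formal Laurent ring
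$$\mathcal L=\mathbb F[t_1^{\pm1},\dots,t_\rho^{\pm1}]$$
the derivation determined by the logarithmic derivatives $t_j'/t_j\in\mathbb F$.

**Lemma 4** (*Independence of the monomials*). The natural map $\mathcal L\to\mathbb K$ is injective. No irreducible $P\in\mathcal L$ divides $P'$. All constants of the differential field $\operatorname{Frac}\mathcal L$ lie in $\mathbb F$.

*Proof.* *No monomial is constant.* Suppose that $(a_1t^m/a_2)'=0$ in $\mathcal L$, with $a_1,a_2\in\mathcal S\setminus\mathfrak n$. The actual logarithmic derivative of $a_1t^m/a_2$ is then an element of $\mathfrak n$ divided by $a_1a_2$. By (15), it is $o(1)$ on some working circle.

On that circle, $\log|a_1t^m/a_2|=\lambda+o(1)$ for some number $\lambda$. By (16), $\big[|\log|t^m|-\lambda|\big]_r=o(T)$. Since $[\log|t^m|]_r=o(T)$, also $\lambda=o(T)$. The definition of $\Lambda$ now forces $m=0$.

*Differential ideals.* In a nonzero ideal closed under differentiation, take a nonzero element with the fewest terms, and scale it so that one term is $1$. Its derivative has fewer terms and so vanishes. By the first step, the element is $1$. Thus $\mathcal L$ has no nontrivial differential ideal, which gives the first two claims.

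If $(P/Q)'=0$ with $P,Q$ nonzero and coprime, then $P\mid P'$ and $Q\mid Q'$. So $P/Q$ is a monomial, and it lies in $\mathbb F$ by the first step. ∎

### D. Square roots

The next lemma adapts an idea of Corvaja and Zannier [18], used for exponential polynomials in [19]: a square shares many zeros with its derivative. The proof uses Cartan's Wronskian estimate [20] and Steinmetz's device for moving coefficients [21].

**Lemma 5** (*Squares are Laurent squares*). In case (i), suppose that $q\ne0$ in $\mathcal L$. Then $q=q_0q_1^2$, where $q_1\in\mathcal L$ and $q_0$ has a single term.

*Proof.* Write $q=q_0q_1^2$ with $q_0$ squarefree. After rescaling, $q_0=\sum_ja_jt^{m_j}$ with $a_j\in\mathcal S\setminus\mathfrak n$ and distinct $m_j$. We regard this sum also as an element of $\mathcal R$. Put $y_0=y/q_1\in\mathbb K$, so that $y_0^2=q_0$. Assume that $q_0$ has at least two terms. We derive incompatible bounds for $[\log|q_0|]_{r_*}$.

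*Lower bound.* By Lemma 4, the terms of $q_0$ are independent over the constants. Their Wronskian is therefore $b\,t^{\sum m_j}$ with $b\in\mathcal S\setminus\mathfrak n$. Replace its $j$th column by the sum of all columns and expand. This gives identities
$$b\,t^{m_j}=\sum_lb_{jl}\,q_0^{(l)},\qquad b_{jl}\in\mathcal S,$$
with $l$ in a fixed finite range. By (16), and because $m_1\neq m_2$,
$$\Big[\log\max_l|q_0^{(l)}|\Big]_{r_\theta}\ge\big[\max(\log|t^{m_1}|,\log|t^{m_2}|)\big]_{r_\theta}-o(T)\ge cT.$$

To remove the derivatives, let $H$ be the Poisson integral of $\log|q_0|$ on $|z|=r_*$. It majorizes $\log|q_0|$. By (14) and (V), its boundary values have mean modulus at most $M$. So $|\nabla H|\le CM^5$ at distance at least $M^{-2}/2$ from that circle. Cauchy's estimates on discs of radius $M^{-6}$ give $\log|q_0^{(l)}|\le H+O(L)$ on $|z|=r_\theta$. Averaging yields
$$[\log|q_0|]_{r_*}\ge cT.\tag{17}$$

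*An ideal with no common factor.* Let $\mathcal R_{\mathbb F}\subset\mathbb K$ be the differential ring generated by $\mathbb F$ and the image of $\mathcal R$. Consider the ideal $\mathfrak a=\mathcal L\cap y_0\mathcal R_{\mathbb F}$ of $\mathcal L$.

Fix an irreducible $P\in\mathcal L$. For nonzero $F\in y_0\operatorname{Frac}\mathcal L$, put $\operatorname{ord}F=\frac12\operatorname{ord}_P(F^2)$. Since $P\nmid P'$, differentiation lowers any nonzero order by exactly one. Now $\operatorname{ord}y_0$ is $0$ or $\frac12$, and $\operatorname{ord}y$ exceeds it by a nonnegative integer. Hence some derivative $y^{(l)}$ has order $-\operatorname{ord}y_0$.

Then $y_0y^{(l)}=\varphi/\psi$ with $\varphi,\psi\in\mathcal L$ prime to $P$, and $\varphi\in\mathfrak a$. So no irreducible element divides all of $\mathfrak a$. By prime avoidance, $\mathfrak a$ contains two nonzero coprime elements. Multiplying by monomials, we may take them to be coprime polynomials $\varphi_1,\varphi_2\in\mathbb F[t_1,\dots,t_\rho]$, of degrees $d_1,d_2$.

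*A large Wronskian.* Let $s_d=\binom{d+\rho}{\rho}$ be the number of monomials of degree at most $d$. For large $d$, the multiples of $\varphi_1$ and of $\varphi_2$ of degree at most $d$ span an $\mathbb F$-space of dimension
$$e_d=s_{d-d_1}+s_{d-d_2}-s_{d-d_1-d_2}.$$
Since $s_d-e_d$ is a second difference of a polynomial of degree $\rho$, we have $d(s_d-e_d)/e_d\to0$. Given $\epsilon>0$, fix $d$ with $d(s_d-e_d)<\epsilon e_d$. Choose a basis $\Phi_1,\dots,\Phi_{e_d}$ of this space.

Let $U_\nu\subset\mathbb F$ be the span, over the constants of $\mathbb F$, of all products of at most $\nu$ coefficients of the $\Phi_j$. Its dimension grows at most polynomially in $\nu$. So $\dim U_{\nu+1}/\dim U_\nu$ comes arbitrarily close to $1$. Choose $\nu$ such that $w=\dim U_\nu$ and $w^+=\dim U_{\nu+1}$ satisfy
$$d(w^+s_d-n)<\epsilon n,\qquad n:=we_d.$$
Let $(b_\alpha)$ and $(b_\beta^+)$ be bases of $U_\nu$ and $U_{\nu+1}$. Let $W$ be the Wronskian of the $n$ elements $b_\alpha\Phi_j$. They are independent over the constants by Lemma 4, so $W\ne0$.

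Each $b_\alpha\Phi_j$ is a constant combination of the $w^+s_d$ elements $b^+_\beta t^m$ with $\deg t^m\le d$. List each such monomial $t^m$ exactly $w^+$ times. By the Cauchy–Binet formula, every monomial of $W$ is a product of $n$ different entries of this list. Divide $W$ by the product of the whole list. The quotient $W_1$ has exponents of $\ell^1$-norm at most $d(w^+s_d-n)<\epsilon n$.

*Upper bound.* Every $b_\alpha\Phi_j$ lies in $y_0\mathcal R_{\mathbb F}$. Homogeneity of the Wronskian gives $W_1=y_0^nF$ with $0\ne F\in\mathcal R_{\mathbb F}$. After clearing denominators, we may assume that $W_1$ has coefficients in $\mathcal S$ and that $F\in\mathcal R\setminus\mathfrak n$. Then $q_0^nF^2-W_1^2\in\mathfrak n$, so
$$|q_0|^n|F|^2\le|W_1|^2+1\quad\text{on }|z|=r_*.$$
Take logarithms and means, using (16) for the coefficients of $W_1$ and (V) for $F$. We obtain
$$[\log|q_0|]_{r_*}\le C\epsilon T+o(T),$$
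where $C$ depends only on the choice of $t_1,\dots,t_\rho$. For small $\epsilon$, this contradicts (17). ∎

### E. Proof of Theorem 3

Each $u_i$ is a nonzero element of $\mathbb F$ times a monomial $t^{m_i}$. The exponents $m_i$ are not all equal, because they generate $\mathbb Z^\rho$ and $m_k=0$.

*Case (i).* Order the exponents lexicographically. The index sets on which $m_i$ is largest and smallest are disjoint. So one of them, say $J$, has at most two elements. By (11) and Lemma 2,
$$q_J\le-c\exp(-2M^{\theta_0})\quad\text{on }I.\tag{18}$$
Thus $q_J\notin\mathfrak n$, and $q_J$ is the highest or lowest term of $q$ in $\mathcal L$. In particular, $q\neq0$.

By Lemma 5, $q_J$ equals $q_0$ times the square of the corresponding term of $q_1$. Since $q_0=y_0^2$, it follows that $q_J$ is a square in $\mathbb K$. Hence
$$F_1^2-q_JF_2^2\in\mathfrak n$$
for some $F_1\in\mathcal R$ and $F_2\in\mathcal R\setminus\mathfrak n$.

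Both functions are real on $I$, so $|q_J|F_2^2\le\exp(-M^\vartheta)$ throughout $I$, for some $\vartheta>\theta$. Take $\theta<\vartheta'<\vartheta$ and apply (15) with a radius in $[\frac18,\frac14]$. This gives a point of $I$ at which $|F_2|\ge\exp(-M^{\vartheta'})$, contradicting (18).

*Case (ii).* The lifts of real plants lie in $\mathbb R[z]^3$. Their signed $3\times3$ minors $\alpha_i\in\mathcal S$ give the relation
$$\alpha_1u_1+\dots+\alpha_4u_4=0.$$
By (7), $\alpha_i$ tends to a nonzero multiple of $\prod_{j\ne i}\gamma_j^2$, so $\alpha_i\notin\mathfrak n$. By Lemma 4, the terms with equal exponents $m_i$ cancel separately. Since the exponents are not all equal, the four terms cancel in two pairs.

Thus $\alpha_1+\alpha_ju_j/u_1\in\mathfrak n$ for some $j\ne1$, and this function tends to zero uniformly on $|z|\le\frac12$. But $\alpha_j$ has zeros tending to $0$, where $\alpha_1$ has a nonzero limit. This contradiction completes the proof. ∎

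*Remark 2.* Strict properness does not remove the five-plant obstruction. The proof excludes condition (a) of Lemma 1 for all nearby rows, whether coprime or not. If $x$ solves (a) for the rows of $(a_i,b_i)$, then $(x_1,x_2/(s+1))^{\mathsf T}$ solves it for the rows of $(a_i,(s+1)b_i)$. So, for orders $n_i\ge2$, strictly proper quintuples near $(a_i^\circ,a_i^\circ c_i/(s+1))$ have no common controller either.

*Example 3* (*Example 2 continued*). Take the plants (6) with $|\varepsilon|$ sufficiently small.

(a) *A fifth plant.* The stabilizable quadruple $p_1,p_2,\mathbf i,\mathbf j$ has no common controller once the static plant $\mathbf k$ is added, by Theorem 3(i).

(b) *A concircular fourth plant.* The stabilizable triple $p_1,p_2,2$ has no common controller once the static plant $3$ is added, by Theorem 3(ii).

(c) *Complex coefficients do not suffice.* The triple $p_1,p_2,2$ has no common complex controller. Suppose that such controllers existed along a sequence $\varepsilon\to0$. The zero-free complex functions $w_i=v_ix$ satisfy $\sum\alpha_iw_i=0$, where the $2\times2$ minors $\alpha_i$ tend to nonzero multiples of $\gamma_2$, $\gamma_1$ and $\gamma_1\gamma_2$, respectively.

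The function $\lambda=-\alpha_1w_1/(\alpha_3w_3)$ eventually omits $0,1,\infty$ on each compact subset of $\mathbb D\setminus\{0,\frac13\}$. By Montel's theorem, a subsequence converges there. The winding numbers of $(\lambda,1-\lambda)$ are $(-1,0)$ around $0$ and $(0,-1)$ around $\frac13$, which excludes constant limits. By Picard's theorem, a nonconstant limit is meromorphic at $0$. Then $\lambda$ would have a pole there while $1-\lambda$ would not, which is impossible.

## VII. CONCLUSIONS

Quaternionic feedback can simultaneously stabilize plants that real and complex feedback cannot. Any three minimal plants of the same input and output dimensions share a controller, with an arbitrary prescribed decay rate. So do any four SISO plants that are not concircular. The concircular exception cannot be dropped, and five SISO plants fail on a nonempty open set, so the generic SISO number is exactly four.

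We have not bounded the controller order, characterized the stabilizable concircular quadruples, or determined the generic number for multivariable plants.
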